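\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}

\title{\bf Mode-wise Tensor Random Projection:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To justify compressing the covariates of a tensor regression, Casarin, Craiu and Wang state that a mode-wise random projection preserves distances once the product of the target dimensions $q_1,\ldots,q_N$ exceeds an explicit threshold. This theorem cannot be proved as stated: for every $N\ge2$ we give examples in which its conclusion fails with probability one. We prove a corrected theorem, with $(\sum_m 1/q_m)^{-1}$ in place of the product. The proof consists of one elementary lemma and a martingale argument, and uses neither special functions nor decoupling. It covers every sparsity level and gives the best exponent that is uniform in the number of modes. In the usual parameter range, the original threshold is valid when imposed on the harmonic mean of the $q_m$. The accompanying posterior consistency theorem for Gaussian priors is also false, and we give a short proof of a corrected version for normal regression.
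\end{abstract}

\section{Introduction}

Random projection is a standard way to make high-dimensional data manageable. By the Johnson--Lindenstrauss (JL) lemma \citep{JL}, a random linear map into $O(\epsilon^{-2}\log n)$ dimensions distorts the squared distances among $n$ points by a factor of at most $1\pm\epsilon$. \citet{Ach} showed that matrices with only two or three distinct entries suffice. When the points are tensors of order $N$, it is cheaper to apply a small matrix to each mode.

\citet{CCW}, henceforth CCW, base a Bayesian tensor regression on this idea. We take their main theorem to be the JL inequality for mode-wise projections, their Theorem~2, which they approach through Meijer G-functions. That statement is false, so no proof of it at full strength exists. Our aim is a simple proof of a sharp correction.

Valid inequalities for mode-wise projections have been obtained in two ways. The first applies a JL inequality to each mode and takes a union bound, as in \citet{INRZ} and \citet{SAB}. This is quick, but the distortions add up: for failure probability $\delta$, the latter paper needs each target dimension to be of order $N^2\epsilon^{-2}\log(2N/\delta)$. The second, due to \citet{AK} and \citet{Aetal}, is the closest to this work. They factor a Kronecker product into single-mode maps and reach the order $N\epsilon^{-2}\log(1/\delta)$, with unspecified constants, by a decoupling argument for a strong JL moment property. For equal target dimensions, the order of our bound is therefore theirs. The role of the sum of reciprocal dimensions is known from \citet{HN}, who prove a log-normal limit for ordinary products of random matrices.

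Our tools are classical. The comparison with Gaussian moments comes from \citet{Ach}, the two-point bound on a Laplace transform from \citet{Ben}, and the use of a stopped exponential supermartingale from arguments such as that of \citet{Fre}. With them we: i) prove a mode-wise JL inequality from first principles, without decoupling and without appeal to any earlier JL lemma; ii) recover the explicit threshold of CCW under a corrected hypothesis; iii) show that our exponent is optimal. In addition, we: iv) disprove and repair the posterior consistency result in Theorem~4 of CCW, using a device of \citet{WH}.

Section~\ref{sec:model} treats the projection and Section~\ref{sec:post} the posterior. Section~\ref{sec:conc} summarizes what is and is not established. All proofs are in Appendix~\ref{app}.

\section{A Mode-wise Tensor Projection}\label{sec:model}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the outer product and $e_j$ for the standard basis vectors. The mode-$m$ fibers of a tensor $\cA$ are the vectors obtained by fixing all indices except the $m$th. The product $\cA\times_m H$ applies the matrix $H$ to each of them. Hence, if $A$ is the matrix having these fibers as columns,
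\begin{equation}\label{eq:unfold}
\|\cA\|=\|A\|,\qquad \|\cA\times_m H\|=\|HA\|.
\end{equation}

\subsection{Tensor random projection}

Fix $\psi\ge1$. Let $H_m\in\R^{q_m\times p_m}$, $m=1,\ldots,N$, be matrices whose entries are all independent copies of a variable $r$ with
\begin{equation}\label{eq:law}
\P(r=\sqrt\psi)=\P(r=-\sqrt\psi)=\frac1{2\psi},\qquad \P(r=0)=1-\frac1\psi .
\end{equation}
With $q(N)=q_1\cdots q_N$, the mode-wise projection of $\cX\in\R^{p_1\times\cdots\times p_N}$ is
\[
f(\cX)=q(N)^{-1/2}\,\cX\times_1H_1\times_2\cdots\times_NH_N .
\]
We call $f$ an \emph{$\epsilon$-embedding} of a set $\mathbb X$ if
\[
(1-\epsilon)\|\mathcal U-\mathcal V\|^2\le\|f(\mathcal U)-f(\mathcal V)\|^2\le(1+\epsilon)\|\mathcal U-\mathcal V\|^2
\quad\text{for all }\mathcal U,\mathcal V\in\mathbb X .
\]

\subsection{Projection properties}

Theorem~2 of CCW asserts that $f$ is an $\epsilon$-embedding of any given set of $n$ tensors, with probability at least $1-n^{-\beta}$, whenever $q(N)\ge q_0$, where
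\begin{equation}\label{eq:q0}
q_0=\frac{(4+2\beta)\log n}{D},\qquad
D=\frac{\epsilon^2}{3^N-1}-\frac{(3^{N+1}-2)\epsilon^3}{3(3^N-1)^3}.
\end{equation}
This fails even when the target dimensions are equal and large.

\begin{proposition}[The product condition is insufficient]\label{prop:false}
Let $N\ge2$, $\psi\ge1$, $0<\epsilon<1$ and $\beta>0$, and take $q_1=\cdots=q_N=q$. For every sufficiently large $q$ there is a set $\mathbb X$ of $n$ tensors such that $q(N)\ge q_0$ and no realization of $f$ is an $\epsilon$-embedding of $\mathbb X$.
\end{proposition}

The argument of CCW breaks down where it factors a moment generating function over the $q(N)$ entries of the projected tensor. These entries share rows of the matrices $H_m$ and are not independent. Concentration is governed instead by
\[
q_*=\Big(\sum_{m=1}^N\frac1{q_m}\Big)^{-1}\qquad\text{and}\qquad v=\max(2,\psi-1).
\]

\begin{theorem}[Corrected mode-wise JL inequality]\label{thm:jl}
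For all $N\ge1$, $\psi\ge1$ and $\epsilon>0$, and every tensor $\cA$ with $\|\cA\|=1$,
\begin{equation}\label{eq:tail}
\P\Big(\big|\|f(\cA)\|^2-1\big|>\epsilon\Big)\le2\exp\Big\{-\frac{q_*\log^2(1+\epsilon)}{2v}\Big\}.
\end{equation}
Consequently, for $\beta>0$, the map $f$ is an $\epsilon$-embedding of any given set of $n$ tensors with probability at least $1-n^{-\beta}$, provided that
\begin{equation}\label{eq:cond}
q_*\ge\frac{v(4+2\beta)\log n}{\log^2(1+\epsilon)} .
\end{equation}
\end{theorem}

The other projections of CCW are covered as well. A mode left unprojected is skipped in the proof and contributes nothing to $1/q_*$. A group of modes projected jointly is a single mode after reshaping.

The harmonic mean of the target dimensions is $Nq_*$. Putting it in place of $q(N)$ restores the conclusion of CCW with their own constant.

\begin{proposition}[The original threshold]\label{prop:q0}
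Let $N\ge2$, $1\le\psi\le3$, $0<\epsilon\le1$ and $\beta>0$. If $Nq_*\ge q_0$, and in particular if every $q_m\ge q_0$, then \eqref{eq:cond} holds.
\end{proposition}

Some restriction on $\psi$ is necessary here, since $q_0$ does not involve $\psi$ while $\P(H_1=0)\to1$ as $\psi\to\infty$. For large $N$, condition \eqref{eq:cond} is much less demanding than $Nq_*\ge q_0$: the harmonic mean need only grow like $N$, rather than $3^N$.

The next result shows that there is little room for a stronger correction. Let $\delta(q_1,\ldots,q_N)$ be the supremum of the probability in \eqref{eq:tail} over all $p_1,\ldots,p_N$ and all unit tensors $\cA$.

\begin{proposition}[Optimality]\label{prop:sharp}
Fix $\psi\ge1$ and $\epsilon>0$.
\begin{itemize}
\item[i.] If $\epsilon\le1$ and $\epsilon^2q_*\ge1$, then $\delta(q_1,\ldots,q_N)\ge\frac14\exp(-200\,\epsilon^2q_*)$.
\item[ii.] Let $\delta_Q$ be the supremum of $\delta(q_1,\ldots,q_N)$ over all $N$ and all target dimensions with $q_*\ge Q$. As $Q\to\infty$ through the integers, $-Q^{-1}\log\delta_Q\to\log^2(1+\epsilon)/(2v)$.
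\end{itemize}
\end{proposition}

By the first part, $q_*$ is the right parameter however unequal the $q_m$ are. By the second, the coefficient of $q_*$ in \eqref{eq:tail} cannot be increased, for any $\epsilon$ or $\psi$, in a bound valid for all $N$.

\section{Posterior Consistency}\label{sec:post}

Preserving distances does not ensure that the compressed model can approximate the true regression function. This affects the second theoretical claim of CCW.

\subsection{Notation and background}

Let $N=3$, $p=p_1p_2p_3$ and $q=q_1q_2q_3$, where the dimensions may depend on the sample size $n$. Fix any realization of the matrices and put $T(\cX)=\cX\times_1H_1\times_2H_2\times_3H_3$. The data $\mathcal D=\{(y_j,\cX_j)\}_{j=1}^n$ are i.i.d. The covariates have law $\nu$, and their entries lie in $(-1,1)$. The true conditional density $g_0$ and the compressed density $g_{\cB}$ of the response are those of
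\[
\mathcal N(\langle\cX,\cB_0\rangle,\sigma^2)\qquad\text{and}\qquad\mathcal N(\langle T(\cX),\cB\rangle,\sigma^2).
\]
The constants $\sigma$ and $\psi$ are fixed and known, and the absolute entries of $\cB_0$ sum to less than a constant $K$. Define
\[
d(\cB)^2=\iint(\sqrt{g_{\cB}}-\sqrt{g_0})^2\,dy\,d\nu,\qquad
\Delta_{\cB}(\cX)=\frac{\langle T(\cX),\cB\rangle-\langle\cX,\cB_0\rangle}{\sigma}.
\]
The prior on $\cB$ is denoted by $\Pi$. The \emph{Gaussian prior} is centered, with covariance $\Sigma=\Sigma_1\otimes\Sigma_2\otimes\Sigma_3$. We write $\underline\lambda$ and $\tilde\lambda$ for the smallest and largest eigenvalues of the $\Sigma_m$, and set $\|\cB\|_\Sigma^2=\mathrm{vec}(\cB)^\top\Sigma^{-1}\mathrm{vec}(\cB)$.

\subsection{Posterior results}

Let $0<\varepsilon_n<1$ with $n\varepsilon_n^2\to\infty$. For the normal model, the assumptions of CCW read as follows, with positive constants $C_1,C_2,C_3$.
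\begin{itemize}
\item[\bf A.1] Each of $q\log(1/\varepsilon_n^2)$, $\log q$ and $q\log(1+8pq\tilde\lambda n\varepsilon_n^2/\sigma^2)$ is $o(n\varepsilon_n^2)$.
\item[\bf A.2] $C_1/\log q\le\underline\lambda\le\tilde\lambda\le C_2q^{C_3}$.
\item[\bf A.3] For all $j$, $\log\|T(\cX_j)\|=o(n\varepsilon_n^2)$ and $\|T(\cX_j)\|^2>8(K^2+1)\log q/(C_1n\varepsilon_n^2)$.
\end{itemize}
Their Theorem~4 asserts that, for the Gaussian prior, these imply
\begin{equation}\label{eq:post}
\E\,\Pi\big(d(\cB)>4\varepsilon_n\mid\mathcal D\big)\le4e^{-n\varepsilon_n^2/2}.
\end{equation}

\begin{proposition}\label{prop:postfalse}
There is a normal model with Gaussian prior in which, for every realization of $T$ and all large $n$, \textbf{A.1}--\textbf{A.3} hold and the left side of \eqref{eq:post} equals one.
\end{proposition}

CCW bound the prior probability that $\Delta_{\cB}(\cX)$ is small for one $\cX$ at a time. What is needed is a single set of coefficients that works across the covariate distribution. We therefore replace \textbf{A.3} by an approximation assumption.
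\begin{itemize}
\item[\bf A.3$'$] For all large $n$, some $\cB^c$ satisfies $|\Delta_{\cB^c}|\le\varepsilon_n/2$ $\nu$-a.s.\ and $\|\cB^c\|_\Sigma^2\le n\varepsilon_n^2$.
\end{itemize}

\begin{theorem}\label{thm:post}
Let $S=\{\cB:|\Delta_{\cB}|\le\varepsilon_n\ \nu\text{-a.s.}\}$. For every $n$ and every prior with $\Pi(S)>0$,
\begin{equation}\label{eq:anyprior}
\E\,\Pi\big(d(\cB)>4\varepsilon_n\mid\mathcal D\big)\le\bigg(\frac{2^{(q+1)/2}\,e^{-7n\varepsilon_n^2}}{\Pi(S)}\bigg)^{1/3}.
\end{equation}
For the Gaussian prior, \textbf{A.1}, \textbf{A.2} and \textbf{A.3$'$} imply \eqref{eq:post} for all large $n$.
\end{theorem}

The proof uses no tests, sieves or covering numbers.

\section{Conclusion}\label{sec:conc}

The mode-wise JL inequality of CCW is false under their condition on $q_1\cdots q_N$. It holds, by an elementary argument and with an optimal exponent, under a condition on $\sum_m1/q_m$. The practical consequence is that a large target dimension in one mode cannot compensate for a small one in another.

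We recover the particular constant \eqref{eq:q0} only in the range of Proposition~\ref{prop:q0}; elsewhere our threshold is \eqref{eq:cond}. Our posterior result needs an approximation assumption and is limited to normal regression with known variance. We do not treat other generalized linear models. Inequality \eqref{eq:anyprior} applies to the PARAFAC prior of CCW, but we have not estimated $\Pi(S)$ for that prior.

\appendix
\numberwithin{equation}{section}
\section{Proofs of the results}\label{app}

\subsection{Proof of Proposition \ref{prop:false}}

Take $n=p_1=\cdots=p_N=3^q+1$ and $\mathbb X=\{e_j\circ e_1\circ\cdots\circ e_1:1\le j\le n\}$. Then $q_0=O(q)$, so $q(N)=q^N\ge q_0$ for large $q$. A column of $H_1$ has at most $3^q$ possible values. Two of its $n$ columns therefore coincide, and $f$ sends the corresponding two points of $\mathbb X$ to the same tensor. \qed

\medskip
If $q_1=1$, the same collision occurs among the four points $x\circ e_1\circ\cdots\circ e_1$ with $x\in\{0,e_1,e_2,-e_2\}$, however large $q_2,\ldots,q_N$ are. Thus no threshold on $q(N)$ depending only on $n,N,\epsilon,\beta,\psi$ can suffice. This also disproves the alternative bound in Theorem~3 of CCW.

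\subsection{Proof of Theorem \ref{thm:jl}}

We first consider a single mode.

\begin{lemma}\label{lem}
Let $H\in\R^{q\times p}$ have independent entries with law \eqref{eq:law}, let $A$ be a fixed matrix with $p$ rows and $\|A\|=1$, and put $R=\|HA\|^2/q$. Then $\E R=1$ and, for integers $k\ge1$ and reals $u\ge0$,
\[
\E R^k\le\exp\Big\{\frac{vk(k-1)}{2q}\Big\},\qquad
\E e^{-uR}\le\exp\Big\{-u+\frac{vu^2}{2q}\Big\}.
\]
\end{lemma}

\begin{proof}
The variable $R$ is a convex combination of the variables $\|Ha\|^2/q$, where $a$ runs over the normalized nonzero columns of $A$. By convexity we may assume that $A$ is a unit vector $a$. Then $R$ is the average of $q$ independent copies of $Y=(\sum_ja_jr_j)^2$, where the $r_j$ are independent copies of $r$. Clearly $\E Y=1$.

Put $\kappa=(v+1)/3=\max(1,\psi/3)$ and let $\gamma$ be standard normal. The odd moments of $r$ vanish, and $\E r^{2i}=\psi^{i-1}\le\kappa^{i-1}(2i-1)!!=\kappa^{i-1}\E\gamma^{2i}$ for $i\ge1$. Expanding $Y^k$ and comparing term by term with the case of normal $r_j$ gives
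\[
\E Y^k\le\kappa^{k-1}\E\gamma^{2k}=\prod_{i=1}^{k-1}\kappa(2i+1)\le\prod_{i=1}^{k-1}(1+iv),
\]
because $1+iv-\kappa(2i+1)=(\kappa-1)(i-1)\ge0$. The last product is the $k$th moment of the gamma law with shape and rate $1/v$. An average of $q$ independent variables with this law is gamma with shape and rate $q/v$. Expanding $R^k$ therefore gives $\E R^k\le\prod_{i=1}^{k-1}(1+iv/q)$, and the first bound follows.

Jensen's inequality for the probability measure $Y\,d\P$ gives $\E(Ye^{-uY})\ge e^{-u\E Y^2}\ge e^{-(1+v)u}$. Integrating in $u$,
\[
\log\E e^{-uY}\le\Lambda(u):=\log\frac{v+w}{v+1},\qquad w=e^{-(1+v)u}.
\]
Here $\Lambda(0)=0$, $\Lambda'(0)=-1$ and $\Lambda''=v(1+v)^2w/(v+w)^2\le v$, since $w/(v+w)^2$ is increasing for $0\le w\le1$. Hence $\log\E e^{-uR}\le q\Lambda(u/q)\le-u+vu^2/(2q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jl}]
Put $s=v/q_*$, $b=1+\epsilon$ and $\ell=\log b$. Project one mode at a time:
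\[
\cA_0=\cA,\qquad\cA_m=q_m^{-1/2}\cA_{m-1}\times_mH_m,\qquad Z_m=\|\cA_m\|^2 .
\]
Then $Z_0=1$ and $Z_N=\|f(\cA)\|^2$. Let $\E_m$ denote expectation given $H_1,\ldots,H_m$. If $Z_{m-1}=0$, then $Z_m=0$. Otherwise, by \eqref{eq:unfold}, Lemma~\ref{lem} applies conditionally to $Z_m/Z_{m-1}$. In particular, $(Z_m)$ is a nonnegative martingale. Let $F_m$ be the event $\{Z_0,\ldots,Z_m\le b\}$.

\emph{Upper tail.} Iterating the moment bound gives $\E Z_N^k\le e^{sk(k-1)/2}$. Take $k=\lceil\ell/s\rceil$, so that $(k-\ell/s)^2\le1\le k$. Doob's maximal inequality for the submartingale $Z_m^k$ yields
\begin{equation}\label{eq:up}
\P(F_N^c)\le b^{-k}\,\E Z_N^k
\le\exp\Big\{\frac s2\big[(k-\ell/s)^2-k\big]-\frac{\ell^2}{2s}\Big\}\le e^{-\ell^2/(2s)} .
\end{equation}

\emph{Lower tail.} We may assume $\epsilon<1$. Set
\[
t=\frac{\epsilon}{bs},\qquad t_m=t-\frac{bt^2}{2}\sum_{j>m}\frac v{q_j},
\]
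so that $0<t(1-\epsilon/2)=t_0\le t_m\le t_N=t$. On $F_{m-1}$ we have $t_m^2Z_{m-1}^2\le bt^2Z_{m-1}$, and the lemma with $u=t_mZ_{m-1}$ gives
\[
\E_{m-1}e^{-t_mZ_m}\le\exp\Big\{-t_mZ_{m-1}+\frac{vbt^2}{2q_m}Z_{m-1}\Big\}=e^{-t_{m-1}Z_{m-1}} .
\]
Since $F_m\subseteq F_{m-1}$, induction gives $\E(\mathbf 1_{F_N}e^{-tZ_N})\le e^{-t_0}$. By Markov's inequality,
\begin{equation}\label{eq:low}
\P\big(F_N\cap\{Z_N<1-\epsilon\}\big)\le e^{t(1-\epsilon)-t_0}=e^{-\epsilon^2/(2bs)}\le e^{-\ell^2/(2s)},
\end{equation}
where the last step uses $\epsilon/\sqrt b=2\sinh(\ell/2)\ge\ell$.

Adding \eqref{eq:up} and \eqref{eq:low} proves \eqref{eq:tail}. Under \eqref{eq:cond}, the right side of \eqref{eq:tail} is at most $2n^{-2-\beta}$. As $f$ is linear, a union bound over the $\binom n2$ normalized differences completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:q0}}

Here $v=2$, so it suffices to show that $D\le\log^2(1+\epsilon)/(2N)$. With $a=3^N-1$,
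\[
0<D=\frac{\epsilon^2}a-\frac{(3a+1)\epsilon^3}{3a^3}\le\frac{\epsilon^2}a\Big(1-\frac\epsilon a\Big).
\]
Since $\log(1+\epsilon)\ge2\epsilon/(2+\epsilon)$, we need only check that $(2+\epsilon)^2(1-\epsilon/a)\le2a/N$. For $N\ge3$, the left side is at most $9$ and the right side is at least $52/3$. For $N=2$, the left side increases on $[0,1]$ to $63/8$ and the right side is $8$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

For a unit vector $a\in\R^p$ and $\cA=a\circ\cdots\circ a$, we have $\|f(\cA)\|^2=\prod_m\|H_ma\|^2/q_m$. Take $a=p^{-1/2}(1,\ldots,1)$ and let $p\to\infty$. By the central limit theorem, the product converges in law to $Z=\prod_m\chi^2_{q_m}/q_m$, with independent factors. Hence $\delta(q_1,\ldots,q_N)\ge\P(Z>1+\epsilon)$.

\emph{Part i.} We use the Paley--Zygmund method, as \citet{Aetal} do for a different sketch. The moments of $Z$ are $M_k=\prod_{i=0}^{k-1}\prod_m(1+2i/q_m)$. Comparing the factors with indices $i+k$ and $i$ gives $M_{2k}\le M_k^2e^{2k^2/q_*}$. Pairing the indices $i$ and $k-1-i$ gives
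\[
M_k\ge\prod_{i=0}^{k-1}\Big(1+\frac{2i}{q_*}\Big)\ge\Big(1+\frac{2(k-1)}{q_*}\Big)^{k/2}.
\]
Choose $k=\lceil8\epsilon q_*\rceil+1$. The hypotheses imply $k\le10\epsilon q_*$ and $k\epsilon>1$, so
\[
M_k\ge(1+16\epsilon)^{k/2}\ge(1+\epsilon)^{2k}>2(1+\epsilon)^k .
\]
The Paley--Zygmund inequality now gives
\[
\P(Z>1+\epsilon)\ge\P(Z^k>M_k/2)\ge\frac{M_k^2}{4M_{2k}}\ge\frac14e^{-200\epsilon^2q_*}.
\]

\emph{Part ii.} Theorem~\ref{thm:jl} gives the required upper bound on $\delta_Q$. For the lower bound we use an elementary case of the log-normal limit studied by \citet{HN}. Take every $q_m=NQ$, so that $q_*=Q$, and put $s=v/Q$. If $\psi\le3$, keep $Z$ as above. If $\psi>3$, let $Z=\|f(e_1\circ\cdots\circ e_1)\|^2$.

In both cases $Z=\prod_m(1+\xi_m)$ has independent factors, each an average of $NQ$ i.i.d.\ variables with mean $1$, variance $v$ and finite fourth moment. Thus $\E\xi_m=0$, $\E\xi_m^2=s/N$ and $\E\xi_m^4=O(N^{-2})$. As $N\to\infty$, Lyapunov's theorem shows that $\sum_m\xi_m$ converges in law to $\mathcal N(0,s)$. The fourth-moment bound also gives $\sum_m\xi_m^2\to s$ and $\max_m|\xi_m|\to0$ in probability. Expanding $\log(1+\xi_m)$, we see that $Z$ converges in law to $\exp(\sqrt s\,\gamma-s/2)$, with $\gamma$ standard normal. Therefore
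\[
\delta_Q\ge\P\Big(\gamma>\frac{\log(1+\epsilon)}{\sqrt s}+\frac{\sqrt s}2\Big)
=\exp\Big\{-(1+o(1))\frac{Q\log^2(1+\epsilon)}{2v}\Big\}
\]
as $Q\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop:postfalse}}

Take $\psi=\sigma=1$, $(p_1,p_2,p_3)=(5,2,2)$, $(q_1,q_2,q_3)=(2,1,1)$, identity matrices $\Sigma_m$ and $\varepsilon_n=n^{-1/4}$. Let $\nu$ be uniform on the five tensors $\frac12e_i\circ e_1\circ e_1$, and let $\cB_0=\sum_{i=1}^5i\,e_i\circ e_1\circ e_1$, with $K=16$. The quantities in \textbf{A.1} are $O(\log n)$, while $n\varepsilon_n^2=\sqrt n$. Assumption \textbf{A.2} holds with $C_1=\log2$ and $C_2=C_3=1$. Since $\|T(\cX)\|^2=1/2$ on the support of $\nu$, \textbf{A.3} holds for large $n$.

Two of the five columns of $H_1\in\{-1,1\}^{2\times5}$ coincide. At the corresponding two covariate values, every $g_{\cB}$ assigns the same law to the response. The true means there differ by at least $1/2$, so the two true laws are at squared Hellinger distance at least $2(1-e^{-1/32})$. By the triangle inequality, $d(\cB)^2\ge(1-e^{-1/32})/5$ for every $\cB$. This exceeds $16\varepsilon_n^2$ for large $n$. \qed

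\subsection{Proof of Theorem \ref{thm:post}}

Let $L(\cB)=\prod_jg_{\cB}(y_j\mid\cX_j)/g_0(y_j\mid\cX_j)$. Following \citet{WH}, we bound one square root of $L$ by its supremum. The posterior probability in \eqref{eq:anyprior} is then at most $UVW$, where
\[
U=\sup_{\cB}\sqrt{L(\cB)},\qquad V=\int_{d>4\varepsilon_n}\sqrt L\,d\Pi,\qquad W=\Big(\int_SL\,d\Pi\Big)^{-1}.
\]
A probability is at most its cube root. By H\"older's inequality, the left side of \eqref{eq:anyprior} is thus at most $(\E U\,\E V\,\E W)^{1/3}$. We bound the three factors.

Let $z\sim\mathcal N(0,I_n)$ be the vector of standardized errors, and let $x=(\Delta_{\cB}(\cX_j))_{j\le n}$. Given the covariates, $x$ lies in a subspace of dimension at most $q+1$ that does not depend on $\cB$. If $P$ is the orthogonal projection onto that subspace, then $\log L=\langle z,x\rangle-\|x\|^2/2\le\|Pz\|^2/2$. Hence
\[
\E U\le\E\exp(\chi^2_{q+1}/4)=2^{(q+1)/2}.
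\]
Next, $\E\sqrt{L(\cB)}=(1-d(\cB)^2/2)^n$, so $\E V\le e^{-8n\varepsilon_n^2}$. Finally, for $\cB\in S$ we have $\E[1/L(\cB)]=(\int e^{\Delta_{\cB}^2}d\nu)^n\le e^{n\varepsilon_n^2}$. The Cauchy--Schwarz inequality gives $W\le\Pi(S)^{-2}\int_SL^{-1}d\Pi$, so $\E W\le e^{n\varepsilon_n^2}/\Pi(S)$. This proves \eqref{eq:anyprior}.

Now take the Gaussian prior. Assumption \textbf{A.2} gives $q\ge2$ and $q\tilde\lambda\ge C_1\sqrt q$. The argument of the last logarithm in \textbf{A.1} therefore exceeds $\sqrt{pq}$ for large $n$, and so
\begin{equation}\label{eq:small}
q\log(pq/\varepsilon_n)=o(n\varepsilon_n^2),\qquad q=o(n\varepsilon_n^2).
\end{equation}
The entries of $T(\cX)$ are at most $\psi^{3/2}p$ in absolute value. By \textbf{A.3$'$}, the set $S$ contains the cube with center $\cB^c$ and half-side $\rho=\sigma\varepsilon_n/(2\psi^{3/2}pq)$. The eigenvalues of $\Sigma$ lie in $[\underline\lambda^3,\tilde\lambda^3]$, so on this cube $\frac12\|\cB\|_\Sigma^2\le n\varepsilon_n^2+q\rho^2/\underline\lambda^3$. Integrating the prior density over the cube gives
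\[
-\log\Pi(S)\le n\varepsilon_n^2+\frac{q\rho^2}{\underline\lambda^3}+q\log\frac{(2\pi\tilde\lambda^3)^{1/2}}{2\rho}.
\]
By \textbf{A.2}, the second term is bounded and the third is at most a constant times $q\log(pq/\varepsilon_n)$. In view of \eqref{eq:small}, the right side of \eqref{eq:anyprior} is at most $\exp\{-(2-o(1))n\varepsilon_n^2\}$, which implies \eqref{eq:post} for large $n$. \qed

\begin{thebibliography}{99}

\bibitem[Achlioptas(2003)]{Ach}
Achlioptas, D. (2003). Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{Journal of Computer and System Sciences} 66, 671--687.

\bibitem[Ahle et~al.(2020)]{Aetal}
Ahle, T.~D., Kapralov, M., Knudsen, J.~B.~T., Pagh, R., Velingker, A., Woodruff, D.~P. and Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. \emph{Proceedings of SODA 2020}. arXiv:1909.01410.

\bibitem[Ahle and Knudsen(2019)]{AK}
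Ahle, T.~D. and Knudsen, J.~B.~T. (2019). Almost optimal tensor sketch. arXiv:1909.01821.

\bibitem[Bennett(1962)]{Ben}
Bennett, G. (1962). Probability inequalities for the sum of independent random variables. \emph{Journal of the American Statistical Association} 57, 33--45.

\bibitem[Casarin et~al.(2025)]{CCW}
Casarin, R., Craiu, R. and Wang, Q. (2025). Compressed Bayesian tensor regression. arXiv:2510.01861. Numbering follows the version dated June 11, 2026.

\bibitem[Freedman(1975)]{Fre}
Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.

\bibitem[Hanin and Nica(2020)]{HN}
Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics} 376, 287--322. arXiv:1812.05994.

\bibitem[Iwen et~al.(2021)]{INRZ}
Iwen, M.~A., Needell, D., Rebrova, E. and Zare, A. (2021). Lower memory oblivious (tensor) subspace embeddings with fewer random bits: modewise methods for least squares. \emph{SIAM Journal on Matrix Analysis and Applications} 42, 376--416. arXiv:1912.08294.

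\bibitem[Johnson and Lindenstrauss(1984)]{JL}
Johnson, W.~B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics} 26, 189--206.

\bibitem[Shestakov et~al.(2026)]{SAB}
Shestakov, A., Aletov, V. and Beznosikov, A. (2026). On Johnson--Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989.

\bibitem[Walker and Hjort(2001)]{WH}
Walker, S. and Hjort, N.~L. (2001). On Bayesian consistency. \emph{Journal of the Royal Statistical Society, Series B} 63, 811--821.

\end{thebibliography}

\end{document}
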